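# Tilted Matrix Gaussian Mechanisms for Optimal Task-Weighted Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—Matrix-valued learning data are often released with matrix Gaussian noise and evaluated by a task-weighted error $\mathbb E\|W_1ZW_2^\top\|_F^2$. The best Gaussian noise for this purpose is known. We propose the *Tilted Matrix Gaussian Mechanism* (TMGM), an $(\epsilon,\delta)$-differentially private mechanism that correlates the magnitudes of the noise entries according to the task. For every $\epsilon>0$ and all small $\delta$, it has strictly smaller error than every Gaussian mechanism, for every matrix size and all nonzero $W_1,W_2$. We also prove a lower bound for all mechanisms. Together, the two bounds show that the largest possible relative saving is twice a squared Bures–Wasserstein distance determined by the task. The remainder is of order $(\text{effective dimension})^{-3/2}$, up to logarithms.

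## 1 Introduction

Gradients and features in machine learning are matrices, and the task that consumes them rarely values all directions equally. Yang et al. [1] model the task by $Y=W_1f(X)W_2^\top$ and protect $f(X)\in\mathbb R^{m\times n}$ with the Matrix Gaussian Mechanism (MGM). Their main theorem is a sufficient condition for privacy on the two noise covariances. A necessary and sufficient condition was given in [2], building on [3]. It shows that i.i.d. noise is the best Gaussian choice for every task.

Further progress must therefore change the shape of the noise. For the unweighted error, Wei et al. [4] show that the Gaussian is asymptotically optimal among additive noises. Their proof reduces to spherically symmetric noise, a reduction that is unavailable once the error is weighted.

In this work we determine the saving available for arbitrary weights. Let $a$ be the spectrum of $W_2^\top W_2\otimes W_1^\top W_1$, normalized to sum to one. Put $A=\operatorname{diag}(a)$ and $s=\|a\|_2$, so that $s^{-2}$ is the effective dimension of the task. Under the mild condition (2) on $(\epsilon,\delta)$, we prove

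$$\frac{\text{optimal error}}{\text{best Gaussian error}}=1-2\,d_{\rm BW}^2\big(A+\alpha aa^\top,\ A+\beta aa^\top\big)+O\big(s^3\ln^C(e/s)\big).$$

Here $\alpha,\beta$ are explicit functions of $(\epsilon,\delta)$, and no constant depends on $m,n,W_1,W_2$.

Our contributions are threefold. First, we construct noise that beats every Gaussian mechanism in every finite dimension (Theorem 1). Second, we prove the matching lower bound, which covers biased and non-additive mechanisms (Theorem 2). Finally, we show that the saving has order $\sum_{i,j}a_ia_j\min(a_i,a_j)$, up to logarithms (Corollary 1). This quantity can differ polynomially from both $1/(mn)$ and the inverse effective dimension.

## 2 Related Work

### 2.1 Primitive Mechanisms

MVG [5] and MGM [1] give sufficient conditions for matrix Gaussian noise, and [2], [3] give exact ones. The $\ell_2$ mechanism [6] and the spherical generalized gamma mechanisms [4] numerically improve on the Gaussian in low dimension. Gaussian mixtures do so for scalar queries [7].

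The closest optimality result is [4], which concerns unweighted error and leaves finite-dimensional rates open. We borrow two of its ideas: a tangent-line property of the Gaussian privacy curve, and a test whose threshold depends on the size of the noise. Nikolov and Tang [8] show that Gaussian noise is nearly optimal among unbiased mechanisms on general domains, without sharp constants.

### 2.2 Learning with Differential Privacy

Private training commonly clips in Euclidean norm and adds noise [9]. Shaping the noise to the task is proposed in [1], [5]. We keep the sensitivity model and the utility objective of [1], and drop the restriction to Gaussian noise.

## 3 Preliminaries

### 3.1 Differential Privacy

Let $s_2(f)$ be the Frobenius sensitivity of the query, and let $W_1,W_2\neq0$.

**Definition 1.** A mechanism maps a query value $x\in\mathbb R^{m\times n}$ to a random matrix $\mathbf M(x)$. It is *private* if
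$$\Pr(\mathbf M(x')\in\mathcal O)\le e^\epsilon\Pr(\mathbf M(x)\in\mathcal O)+\delta$$
for all measurable $\mathcal O$ whenever $\|x-x'\|_F\le s_2(f)$. Its error is
$$\operatorname{Error}(\mathbf M)=\sup_x\mathbb E\|W_1(\mathbf M(x)-x)W_2^\top\|_F^2 .$$

Thus a private mechanism is $(\epsilon,\delta)$-differentially private for every query of the given sensitivity.

Fix $\epsilon>0$ and $\delta\in(0,1)$. Let $\phi,\Phi$ be the standard normal density and distribution function, and let $\mu$ solve
$$\Phi(\mu/2-\epsilon/\mu)-e^\epsilon\Phi(-\mu/2-\epsilon/\mu)=\delta.$$
Standard Gaussian noise hides a shift at level $(\epsilon,\delta)$ exactly when the shift has length at most $\mu$ [3]. Hence Gaussian noise is private exactly when its covariance is at least $(s_2(f)/\mu)^2I$, and the best Gaussian error is
$$\operatorname{Error}_G=(s_2(f)/\mu)^2\|W_1\|_F^2\|W_2\|_F^2 .$$

Define
$$\tau=\frac\epsilon\mu,\quad\lambda=\frac\mu2\phi\Big(\tau-\frac\mu2\Big),\quad\beta=\tau^2-1,\quad\alpha=\frac\beta4-\frac{\mu^2}{16},\quad\kappa=\alpha-\beta .$$
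With $\mathrm{He}(x)=x^3-3x$, direct calculation gives
$$\phi(\tau-\tfrac\mu2)=e^\epsilon\phi(\tau+\tfrac\mu2)=\frac{2\lambda}\mu,\qquad \mathrm{He}(\tau-\tfrac\mu2)-\mathrm{He}(\tau+\tfrac\mu2)=4\mu\kappa. \tag{1}$$

Throughout the paper we assume
$$\delta+\lambda<1. \tag{2}$$
This is the strict form of the tangent-line condition of [4]. It holds for all small $\delta$. The thresholds computed in [4] are about $0.65$ for $\epsilon=1$ and $0.20$ for $\epsilon=16$. Note also that $\kappa<0$ whenever $\mu\le\epsilon$, and so for all small $\delta$.

The constants $c,C>0$, and those in $O(\cdot)$ and $\lesssim$, depend only on $(\epsilon,\delta)$.

### 3.2 Relevant Definitions and Lemmas

Let $d=mn$. We use an orthonormal eigenbasis of $W_2^\top W_2\otimes W_1^\top W_1$, with normalized eigenvalues $a_1\ge\dots\ge a_d$, and rescale the sensitivity to $\mu$. Additive noise $Z$ then has
$$\operatorname{Error}/\operatorname{Error}_G=\sum_ia_i\mathbb EZ_i^2.$$
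Products and powers of vectors are taken coordinatewise. Note that $s^2\le a_1\le s$.

**Lemma 1.** *Let*
$$G(r,t)=\Phi\Big(\frac{\mu/2-t}{\sqrt r}\Big)-e^\epsilon\Phi\Big(\frac{-\mu/2-t}{\sqrt r}\Big),\qquad g(r)=\max_tG(r,t)=G(r,\tau r),$$
*and $g(0)=1$. Then $g(1)=\delta$, $g'(1)=-\lambda$, $g''(1)=2\lambda(1+\alpha)>0$ and $G_{tt}(1,\tau)=-2\lambda$. Moreover, $g(r)>\delta-\lambda(r-1)$ for all $r\ge0$ with $r\ne1$.*

*Proof.* The values follow by differentiation, which gives
$$g'(r)=-\frac{\mu}{2r^{3/2}}\phi\Big(\tau\sqrt r-\frac\mu{2\sqrt r}\Big),\qquad\frac{g''(r)}{-g'(r)}=\frac{\tau^2}2+\frac3{2r}-\frac{\mu^2}{8r^2}.$$
So $g$ is concave up to some $r_*$ and has $g''>0$ afterwards. If $r_*\ge1$, then $1=g(0)\le\delta+\lambda$, contradicting (2). Hence $r_*<1$, and the tangent inequality holds on $[r_*,\infty)$. It holds at $0$ by (2), and on $[0,r_*]$ by concavity. □

**Definition 2.** On the coordinates with $a_i>0$, put $P=A+\alpha aa^\top$ and $Q=A+\beta aa^\top$. Both are positive definite and comparable to $A$, since $aa^\top\preceq A$ and $\alpha,\beta>-1$. Let
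$$T=Q^{-1/2}(Q^{1/2}PQ^{1/2})^{1/2}Q^{-1/2},\qquad H=I-T,$$
so that $TQT=P$. Extend $H$ by zero to the other coordinates. Finally, let
$$D=\operatorname{tr}P+\operatorname{tr}Q-2\operatorname{tr}(Q^{1/2}PQ^{1/2})^{1/2},\qquad\Lambda=\sum_{i,j}a_ia_j\min(a_i,a_j).$$

The number $D$ is the squared Bures–Wasserstein distance $d_{\rm BW}^2(P,Q)$ [10]. From $TQT=P$ we get
$$D=\operatorname{tr}(HQH)=\kappa s^2+2\operatorname{tr}(QH). \tag{3}$$

We will also use
$$|x|_*=\max_k|x_1+\dots+x_k|,\qquad\omega(x)=|ax|_*,\qquad\|x\|_{\rm bv}=|x_d|+\sum_{i<d}|x_i-x_{i+1}|.$$
Summation by parts gives $|\langle x,x'\rangle|\le\|x\|_{\rm bv}|x'|_*$. Also $\|x\|_\infty\le\|x\|_{\rm bv}$ and $\|xx'\|_{\rm bv}\le2\|x\|_{\rm bv}\|x'\|_{\rm bv}$.

**Lemma 2.**

*(a) The eigenvalues of $T$ lie between $1$ and $t_*=\sqrt{1+\alpha}/\tau$. In particular, $H$ is semidefinite.*

*(b) $|H_{ij}|\lesssim\min(a_i,a_j)$.*

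*(c) If $a_d>0$, then $\|\operatorname{diag}H\|_{\rm bv}\lesssim s$, $\ \|Hx\|_{\rm bv}\lesssim s|x|_*$, and $\|Hx\|_{\rm bv}\lesssim\ln(es/a_d)\,\omega(x)$.*

*(d) Let $a'$ arise by summing $a$ over the blocks of a partition. If $\|a'\|_2^2-s^2\le h\le\frac12$, then $|D(a')-D(a)|\lesssim h\ln(1/h)$.*

*(e) $\kappa^2\Lambda\lesssim D\lesssim\Lambda$ and $s^3\le\Lambda\le s^2$.*

*Proof.* We may assume $a_d>0$.

(a) If $Tx=tx$, then $t^2=x^\top Px/x^\top Qx$. This lies between $1$ and $t_*^2$, because $0\le\langle a,x\rangle^2\le x^\top Ax$.

(b) Diagonalizing $Q^{1/2}PQ^{1/2}$ gives the standard formula $T=\frac2\pi\int_0^\infty(Q+t^2P^{-1})^{-1}dt$. Write $Q+t^2P^{-1}=E+BJB^\top$, where
$$E=A+t^2A^{-1},\qquad B=[a,\ t\mathbf 1],\qquad J=\operatorname{diag}\Big(\beta,-\frac\alpha{1+\alpha}\Big).$$
The Woodbury identity yields
$$H=\frac2\pi\int_0^\infty\sum_{k,l=1}^2K_{kl}\,v_kv_l^\top dt,\qquad v_1=\frac{a^2}{a^2+t^2},\quad v_2=\frac{ta}{a^2+t^2}, \tag{4}$$
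with $K=(I+J\Sigma)^{-1}J$ and $\Sigma=B^\top E^{-1}B$. The entries $\Sigma_{11}=1-\Sigma_{22}=\langle a,v_1\rangle$ and $\Sigma_{12}=\langle a,v_2\rangle$ lie in $[0,1]$.

Since $Q+t^2P^{-1}\succeq cE$ and the perturbation has rank at most two, $\det(I+J\Sigma)\gtrsim1$. By Cramer's rule, $K$ is bounded and $|K_{12}|\lesssim\Sigma_{12}$.

In $H_{ij}$, the terms with $l=1$ contribute at most a constant times $\int v_{1,j}\,dt=\pi a_j/2$. For $l=2$, use $v_{2,j}\le a_j/t$ and $\int(\Sigma_{12}+v_{2,i})\,dt/t=\pi$. Thus $|H_{ij}|\lesssim a_j$, and symmetry gives (b).

(c) The vectors $v_k$ and $v_k/a$ are nonnegative and unimodal. Hence
$$\|v_k\|_{\rm bv}\le3\min(1,s/t),\qquad\|v_k/a\|_{\rm bv}\le3\min(1/a_d,1/t).$$
Insert these bounds in (4) and integrate.

(d) Let $a'_{(i)}\ge a_i$ be the weight of the block containing $i$. Then $\sum_ia_i(a'_{(i)}-a_i)=\|a'\|_2^2-s^2\le h$. Each $v_{k,i}$ is a 1-Lipschitz function of $a_i/t$, bounded by $\min(1,1/t)$. So $\langle a,v_k\rangle$ and $K$ change by $O(\min(1,h/t))$, and $\sum K_{kl}v_l^\top Qv_k$ changes by $O(\min(1,h/t)\min(1,1/t))$. Integrate, and use (3) and (4).

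(e) By (3) and (b), $D\lesssim\sum a_iH_{ij}^2\lesssim\Lambda$. For the other direction let $F_{ij}=\min(a_i,a_j)$, so that $\operatorname{tr}(FAF)\le\Lambda$. Pair $F$ with $\kappa aa^\top=P-Q=-HQT-QH$. Cauchy–Schwarz gives
$$|\kappa|\Lambda\le\sqrt D\Big(\sqrt{\operatorname{tr}FPF}+\sqrt{\operatorname{tr}FQF}\Big)\lesssim\sqrt{D\Lambda}.$$
Finally, the function $t\mapsto\sum_{a_i>t}a_i$ on $[0,a_1]$ is at most one and has integral $s^2$. Its square has integral $\Lambda$. Hence $s^4/a_1\le\Lambda\le s^2$. □

**Lemma 3** (Hypercontractivity [11, Chs. 5–6]). *For a polynomial $F$ of degree at most $k$ in jointly Gaussian variables and $1\le p<\infty$, the norms $\|F\|_p$ and $\|F\|_2$ are comparable, with constants depending only on $p,k$. Moreover, $\Pr(|F|>t\|F\|_2)\le C_k\exp(-c_kt^{2/k})$.*

## 4 Tilted Matrix Gaussian Mechanism

We first define the noise, and then state and prove the main privacy theorem. Fix $\eta\in(0,1]$ and put
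$$M=\eta H,\qquad\sigma=\eta s,\qquad R=\ln^2(1/\sigma),\qquad b_i=\eta(a_i+s^2).$$
For $z\in\mathbb R^d$, write $y=z^2-\mathbf 1$ and $h(z)=\frac14y^\top My$.

**Definition 3** (TMGM). Draw $z$ from the density
$$\pi(z)\propto\exp\big(-\tfrac12\|z\|_2^2+\min(h(z),R)\big).$$
Let $\varsigma_i=\mathbb E_\pi z_i^2$, and put
$$\Gamma=M(I-M)^{-1}M,\qquad\Omega=\kappa M+\alpha\Gamma,\qquad j_i=\Gamma_{ii}+2(\Omega a)_i-a^\top\Omega a.$$
In the coordinates of Section 3.2, TMGM adds the noise
$$Z_i=k_iz_i,\qquad k_i^2=(1+2j_i+C_1\sigma b_i)/\varsigma_i .$$

**Theorem 1.** *There are $\sigma_0,C_1>0$, depending only on $(\epsilon,\delta)$, such that whenever $\eta s\le\sigma_0$, TMGM is private and unbiased, and*
$$\operatorname{Error}(\mathrm{TMGM})\le\operatorname{Error}_G\cdot\big(1-2\eta D+2C_1\eta^2s^3\big).$$

The proof examines the noise along lines. For a density $q$ on $\mathbb R$, let $\delta_q(\ell)=\int(q(x-\ell)-e^\epsilon q(x))_+dx$.

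**Lemma 4.** *Let $\sigma$ be small, and let $q\propto\phi(x)\exp(\sum_{k=1}^4c_kx^k)$ on $[-R,R]$. Let $\iota\in\mathbb R$ satisfy $e_0:=\max_k|c_k|+|\iota|\le2\sqrt\sigma$, and put $e_1=|c_3|+|c_4|+|\iota|$. For $0\le\ell\le\mu/\sqrt{1+\iota}$,*
$$\delta_q(\ell)\le\delta+\lambda\big[1-\mathbb E_qx^2-\iota+c_1^2+4(1+\alpha)c_2^2+8\kappa c_4\big]+\gamma_3c_3+O(e_0^3+e_0e_1+\sigma^3),$$
*where $\gamma_3$ depends only on $(\epsilon,\delta)$.*

*Proof.* The density $q$ is log-concave, so the optimal test is a half-line and $\delta_q$ is nondecreasing. We may therefore take $\ell=\mu/\sqrt{1+\iota}$.

Let $q_0\propto\phi(x)e^{c_1x+c_2x^2}$ on $\mathbb R$. Then
$$q=q_0\Big(1+\sum_{k=3,4}c_k(x^k-\mathbb E_{q_0}x^k)\Big)$$
up to a remainder whose absolute integral against $1+x^2$ is $O(e_1^2+\sigma^3)$.

The optimal threshold solves $\ln q(t-\ell)-\ln q(t)=\epsilon$. Near $\tau+\mu/2$, the left side has derivative $\mu+O(e_0)$. So the threshold is within $O(e_1)$ of that of $q_0$, which is $\tau+\mu/2+O(e_0)$. As the latter threshold is stationary for $q_0$,
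$$\delta_q(\ell)=g(r)+\gamma_3c_3+\gamma_4c_4+O(e_0e_1+\sigma^3),\qquad r=\frac{1+\iota}{1-2c_2},$$
where
$$\gamma_k=\Big(\int_{\tau-\mu/2}^\infty-\ e^\epsilon\int_{\tau+\mu/2}^\infty\Big)(x^k-\mathbb E_\phi x^k)\,\phi(x)\,dx .$$
Since $\int_b^\infty(x^4-3)\phi=(\mathrm{He}(b)+6b)\phi(b)$, Eq. (1) gives $\gamma_4=\lambda(8\kappa-12)$. The same expansion of $q$ gives
$$\mathbb E_qx^2=(1-2c_2)^{-1}+c_1^2+12c_4+O(e_0^3+e_0e_1+\sigma^3).$$
Up to the stated error, we thus have $r=\iota+\mathbb E_qx^2-c_1^2-12c_4$ and $(r-1)^2=4c_2^2$. Expanding $g$ by Lemma 1 finishes the proof. □

*Proof of Theorem 1.* Put $\theta=My$, so that $\partial_ih=z_i\theta_i$. By Lemma 2, the diagonal and each row of $M$ have Euclidean norm $O(\sigma)$, and $\sum_i|M_{ii}|=O(1)$. Also $\sigma^2\le b_i\le2\sigma$. We take $\sigma_0$ small, and in particular $\sigma_0\le1/C_1$. The implicit constants below are then independent of $C_1$.

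*Step 1: comparison with the Gaussian.* In this step, $\mathbb E$ refers to the standard Gaussian. Let $h_R=\min(h,R)$ and $\mathcal Z(t)=\mathbb Ee^{th_R}$. Since $\mathbb E|h|=O(1)$, Jensen's inequality gives $\mathcal Z(1)\gtrsim1$.

We claim that $\mathcal Z(1+c)=O(1)$ for some $c>0$. This is clear if $M\preceq0$. Otherwise $0\preceq M\preceq(1-t_*)I$. Integration by parts, $\mathbb E[y_iF]=\mathbb E[z_i\partial_iF]$, gives
$$\mathbb E[he^{th_R}]=\mathbb E\Big[\Big(\tfrac12\sum_iM_{ii}z_i^2+\tfrac t4\mathbf 1_{h<R}\sum_iz_i^2\theta_i^2\Big)e^{th_R}\Big].$$
We have $\sum z_i^2\theta_i^2\le4h(\|M\|+Y)$, where $Y=\|M^{1/2}\operatorname{diag}(y)M^{1/2}\|_F$. Here $\mathbb EY^2=2\sum M_{ii}^2\lesssim\sigma^2$.

By Lemma 3, the bounds $Y\le\sqrt\sigma$ and $\sum M_{ii}y_i\le1$ fail with probability at most $\exp(-\sigma^{-c})$. For $t\le2$, the failure event contributes at most $1$, since $e^{th_R}\le e^{2R}$. Therefore
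$$\big(1-t(1-t_*+\sqrt\sigma)\big)\,\mathbb E[he^{th_R}]\lesssim\mathcal Z(t).$$
So $\mathcal Z'\lesssim\mathcal Z$ on some interval $[0,1+c]$, which proves the claim.

By Hölder's inequality and Lemma 3, every polynomial $F$ of bounded degree now satisfies $\|F\|_{L^k(\pi)}\le C_k\|F\|_2$, where $\|F\|_2$ is the Gaussian norm. Markov's inequality gives $\pi(|h|>R/4)\lesssim e^{-cR}\lesssim\sigma^{10}$, for either sign of $M$. For the rest of this proof, $O(\cdot)$ for a random variable refers to every $L^k(\pi)$.

*Step 2: moments.* Integration by parts under $\pi$ reads
$$\mathbb E_\pi[y_iF]=\mathbb E_\pi\big[z_i\partial_iF+\mathbf 1_{h<R}\,z_i^2\theta_iF\big]. \tag{5}$$
By Step 1, dropping the indicator has negligible effect.

For a unit vector $w$, we have $\sum w_iz_i^2\theta_i=\langle Mw,y\rangle+\sum w_iM_{ij}y_iy_j$. The last sum has Gaussian mean and standard deviation $O(\sigma)$. Hence
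$$\mathbb E_\pi[\langle(I-M)w,y\rangle F]=\mathbb E_\pi\sum_iw_iz_i\partial_iF+O(\sigma\|F\|_2).$$
Taking $F=1$, and then $F=\langle w',y\rangle$, gives
$$\|\mathbb E_\pi y\|_2\lesssim\sigma,\qquad\|\mathbb E_\pi yy^\top-2(I-M)^{-1}\|_{\rm op}\lesssim\sigma .$$
It follows that
$$\mathbb E_\pi\theta_i\theta_j=2\Gamma_{ij}+O(\sigma^3),\qquad\Gamma_{ij}=O(\sigma^2). \tag{6}$$
By (5) again,
$$\varsigma_i-1=\mathbb E_\pi(\theta_i+y_i\theta_i)+O(\sigma^2)=2M_{ii}+O(\sigma^2).$$
So $\varsigma_i-1$, $j_i$ and $k_i^2-1$ are all $O(b_i)$.

*Step 3: an arbitrary shift.* A shift of $Z$ of length at most $\mu$ is a shift $\ell u$ of $z$, with $u$ a unit vector. Put
$$p=u^2,\qquad\bar b=\langle p,b\rangle,\qquad\bar\theta=\langle p,\theta\rangle,\qquad\iota=\sum_ip_i(k_i^2-1)=O(\bar b).$$
Then $\ell\le\mu/\sqrt{1+\iota}$.

Write $z=z_\perp+xu$ with $z_\perp\perp u$. Then $h(z)=h(z_\perp)+\sum_{k=1}^4c_kx^k$, where the $c_k$ depend only on $z_\perp$. The coefficients of $t,\dots,t^4$ in $h(z+tu)$ are
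$$\langle\theta,uz\rangle,\qquad\tfrac12\bar\theta+(uz)^\top M(uz),\qquad p^\top M(uz),\qquad\tfrac14p^\top Mp .$$
By Lemma 2(b), the three terms in which $M$ appears explicitly are $O(\bar b)$. Re-expanding at $t=-x$ gives
$$c_1=\sum_iu_iz_i(\theta_i-\bar\theta)+O(\bar b),\quad c_2=\tfrac12\bar\theta+O(\bar b),\quad c_3=O(\bar b),\quad c_4=\tfrac14p^\top Mp .$$

The law $\pi$ is invariant under coordinate sign changes. So $Z$ has mean zero, the summands of $c_1$ are orthogonal, and $c_1,c_2=O(\sigma)$. For the same reason, $\mathbb E_\pi c_3=0$ and $\mathbb E_\pi x^2=\langle p,\varsigma\rangle$. Eq. (5) gives $\mathbb E_\pi[y_i(\theta_i-\bar\theta)^2]=O(\sigma b_i)$. With (6), we obtain
$$\mathbb E_\pi c_1^2=2\sum_ip_i\Gamma_{ii}-2p^\top\Gamma p+O(\sigma\bar b),\qquad4\mathbb E_\pi c_2^2=2p^\top\Gamma p+O(\sigma\bar b).$$

The smallest valid value of $\delta$ for this shift, call it $\delta'$, is the average over $z_\perp$ of the corresponding value for the conditional law of $x$. Outside an event of probability $O(\sigma^{10})$, we have $|h(z_\perp)|\le R/2$ and $\max|c_k|\le\sqrt\sigma$. The conditional law restricted to $[-R,R]$ is then the law of Lemma 4. Its mass and second moment outside that interval are $O(e^{2R-R^2/3})$. Averaging Lemma 4 gives
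$$\delta'\le\delta+\lambda\Big[2\sum_ip_i\Gamma_{ii}+2p^\top\Omega p-\sum_ip_i(k_i^2+\varsigma_i-2)\Big]+O(\sigma\bar b). \tag{7}$$

*Step 4: all directions at once.* Each eigenvalue $t$ of $I-M$ lies between $1$ and $t_*$. The corresponding eigenvalue of $\Omega$ is
$$\frac{1-t}{t}\big(\tau^2(t_*^2-t)+t-1\big)\le0 .$$
Hence $(p-a)^\top\Omega(p-a)\le0$, which says that $\sum p_i\Gamma_{ii}+p^\top\Omega p\le\sum p_ij_i$. Also,
$$k_i^2+\varsigma_i-2=2j_i+C_1\sigma b_i+O(b_i^2).$$
Thus (7) gives $\delta'\le\delta-\lambda C_1\sigma\bar b+O(\sigma\bar b)$. This is at most $\delta$ for large $C_1$, which proves privacy.

*Step 5: the error.* The relative error equals $1+2\sum a_ij_i+2C_1\eta^2s^3$. Using $\Gamma=(I-M)^{-1}-I-M$, we find
$$\sum_ia_ij_i=\operatorname{tr}\big[P\big((I-\eta H)^{-1}-I\big)\big]-\eta\operatorname{tr}(QH).$$
This is convex in $\eta$, vanishes at $\eta=0$, and equals $-D$ at $\eta=1$. It is therefore at most $-\eta D$. □

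## 5 Privacy and Utility

We now show that the saving $2D$ cannot be improved, apart from the remainder.

**Theorem 2.** *Every private mechanism satisfies*
$$\operatorname{Error}(\mathbf M)\ge\operatorname{Error}_G\cdot\big(1-2D-Cs^3\ln^C(e/s)\big).$$

We first need an expansion for slightly perturbed Gaussian thresholds.

**Lemma 5.** *Let $\xi$ be a centered Gaussian vector and $X$ a linear form in $\xi$ of variance one. Let $Y$ be a polynomial in $\xi$ of degree at most four, with $\|Y\|_2\le1$. For $b=O(1)$,*
$$\Pr(X+Y>b)=\Phi(-b)+\phi(b)\,\mathbb E[Y|X=b]-\frac12\frac{d}{dx}\Big(\phi(x)\,\mathbb E[Y^2|X=x]\Big)\Big|_{x=b}+O(\|Y\|_2^3).$$

*Proof.* Condition on the part of $\xi$ independent of $X$. Then $Y$ is a polynomial $Y(x)$. Let $e_0$ be its largest coefficient in absolute value.

If $e_0$ is small, $x+Y(x)$ is increasing on $|x|\le e_0^{-1/8}$, and the rest of the line has Gaussian mass $O(e_0^3)$. The function crosses $b$ at $b-Y(b)+Y(b)Y'(b)+O(e_0^3)$. So the conditional probability is
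$$\Phi(-b)+\phi(b)Y(b)-\tfrac12(\phi Y^2)'(b)+O(e_0^3).$$
This also holds trivially if $e_0\gtrsim1$. Finally, $\mathbb Ee_0^3\lesssim\|Y\|_2^3$ by Lemma 3. □

*Proof of Theorem 2.* We may assume that $s$ is small, since otherwise the claim is trivial. Put $L=\ln(1/s)$, and let $\tilde O$ hide fixed powers of $L$.

*Step 1: reductions.* Discard the coordinates of weight zero. We reduce to additive noise by the standard averaging argument (cf. [12]). Let $x$ be uniform on a cube of side $J$, and put $Z_J=\mathbf M(x)-x$. For $\|\Delta\|_2\le\mu$ and continuous $0\le F\le1$, privacy gives
$$\mathbb EF(Z_J+\Delta)\le e^\epsilon\,\mathbb EF(Z_J)+\delta+o(1)\qquad(J\to\infty).$$
If the error is finite, the $Z_J$ are tight. Any weak limit $Z$ is private additive noise with no larger error.

Next, group the weights below $s^4$ into blocks of total weight in $[s^4,2s^4)$. Join the leftover, of weight below $s^4$, to index $1$, and keep the other indices as singletons. The block weights $a'$ satisfy $0\le\|a'\|_2^2-s^2\le4s^4$.

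Pick one index from each block, with probability proportional to its weight. The resulting subvector of $Z$ is private. Its $a'$-weighted error averages to the $a$-weighted error of $Z$. By Lemma 2(d), it suffices to treat $a'$. We therefore assume $a_d\ge s^4/4$, and hence $d\le4s^{-4}$.

*Step 2: a family of tests.* Write $\langle x,x'\rangle_a=\sum a_ix_ix_i'$ and $\bar x=\langle x,\mathbf 1\rangle_a$. For $z\in\mathbb R^d$, put
$$y=z^2-\mathbf 1,\qquad\rho=\bar y,\qquad r=1+\rho,\qquad S_k=\sum_{i\le k}a_iy_i.$$
Fix an even integer $q=O(L)$ with $q\ge\max(4,\ln(d+1))$, and define
$$N=\Big(s^q+\sum_kS_k^q\Big)^{1/q},\qquad\psi_i=N\sum_{k\ge i}(S_k/N)^{q-1}.$$
Hölder's inequality gives $\sum_k|S_k/N|^{q-j}\le3^j$ for $j\le3$. We have
$$\max(s,\omega(y))\le N\le3\max(s,\omega(y)),\qquad\|\psi\|_{\rm bv}\le3N,\qquad\langle\psi,y\rangle_a\ge N^2-s^2. \tag{8}$$

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ with $\chi_0(0)=0$ and $\chi_0(x)\ge\min(x,1)$. Put $\chi=\chi_0(L^4N)$ and $o=(1-2\kappa)a-2\operatorname{diag}H$. For a small constant $\gamma>0$, define the following functions of $y$:
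$$\vartheta=-(1-\chi)Hy-\gamma\chi\psi+o,\qquad w=\sqrt{|\mathbf 1+2\vartheta|},\qquad t=\tau(1+\chi\rho).$$
The term $-Hy$ matches the tilt of Section 4. The term $\psi$ will absorb cubic errors, and $o$ will cancel a linear error. We choose $\gamma$ first and then take $s$ small.

Let $\xi\sim\mathcal N(0,A)$ and $u=\xi/\|\xi\|_2$. With the test statistic $\mathcal T(z,u)=\langle w,uz\rangle-t$, set
$$\Psi(z)=\Pr\big(\mathcal T(z+\tfrac\mu2u,u)>0\big)-e^\epsilon\Pr\big(\mathcal T(z-\tfrac\mu2u,u)>0\big).$$
Privacy, applied for each $u$, gives $\mathbb E\Psi(Z)\le\delta$. The relative error of $Z$ is $1+\mathbb E\rho$. It therefore suffices to prove, for every $z$, that
$$\Psi(z)+\lambda\rho\ge\delta-2\lambda D-\tilde O(s^3). \tag{9}$$

*Step 3: the case $|\rho|>1/2$.* If $\lambda\rho\ge1+e^\epsilon$, then (9) is immediate. Otherwise $r$ and $N$ are bounded.

Let $\nu=\pm\mu/2$. At the point $z+\nu u$, the value of $\rho$ has changed by $O(\sqrt s)$. So at that point $\chi=1$ and $\|w-\mathbf 1\|_{\rm bv}\lesssim\gamma+s$. Doob's inequality gives $\mathbb E|\xi z|_*^2\le4r$. Hence, as $\gamma,s\to0$,
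$$\mathcal T(z+\nu u,u)-\big(\langle\xi,z\rangle+\nu-\tau r\big)\to0$$
in probability, uniformly in $z$. Since $\langle\xi,z\rangle\sim\mathcal N(0,r)$ and $\nu\ne0$, we get $\Psi(z)-g(r)\to0$ uniformly, including near $r=0$. The strict inequality in Lemma 1 gives (9).

From now on $|\rho|\le1/2$, so $N=O(1)$. By Lemma 2(c) and (8),
$$\|\vartheta\|_{\rm bv}\lesssim LN,\qquad\|\vartheta\|_{\rm bv}\lesssim L^{-3}+\gamma+s.$$
In particular, we may assume $\|\vartheta\|_{\rm bv}\le1/8$.

*Step 4: the main term.* Put $V=\sum a_iw_i^2z_i^2$, which is at least $1/4$, and $F=G(V/\bar w^2,\ t/\bar w)$. We claim that
$$F+\lambda\rho\ge\delta-2\lambda\langle o,y\rangle_a+cN^3-\tilde O(sN^2). \tag{10}$$
We will use
$$V=r+2\bar\vartheta+2\langle\vartheta,y\rangle_a,\qquad\bar w=1+\bar\vartheta-\tfrac12\langle\vartheta,\vartheta\rangle_a+O(\|\vartheta\|_\infty^3).$$

Suppose first that $N\le L^{-4}$. Taylor expansion and Lemma 1 give $F+\lambda\rho-\delta=\lambda\mathcal Q(\vartheta,\chi)+O(L^3N^3)$, where
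$$\mathcal Q(\vartheta,\chi)=(1+\alpha)\rho^2-2\langle\vartheta,y\rangle_a+2\bar\vartheta\rho-\big(\langle\vartheta,\vartheta\rangle_a-\bar\vartheta^2\big)-\tau^2\big(\bar\vartheta+(1-\chi)\rho\big)^2 .$$
This function is jointly concave in $(\vartheta,\chi)$. The equation $TQT=P$ gives the exact identity
$$\mathcal Q(-Hy,0)=y^\top Py-(Ty)^\top Q(Ty)=0 .$$
For small $\gamma$, (8) gives
$$\mathcal Q(-\gamma\psi,1)\ge(1+\alpha)\rho^2+2\gamma(N^2-s^2)-C\gamma N|\rho|-C\gamma^2N^2\ge\gamma(N^2-2s^2).$$
By concavity, $\mathcal Q(\vartheta-o,\chi)\ge\gamma\chi(N^2-2s^2)$. Since $|o_i|\lesssim a_i$, restoring $o$ changes $\mathcal Q$ by $-2\langle o,y\rangle_a+O(Ls^2N)$. Finally, $L^4N\le\chi\lesssim L^4N$, so the term $\gamma\chi N^2$ absorbs $O(L^3N^3)$. This proves (10) in the first case.

Suppose now that $N>L^{-4}$. Then $\chi=1$ and $\|\vartheta\|_{\rm bv}\lesssim\gamma N+s$. Put $r'=V/\bar w^2$. We have
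$$r'=r+2\langle\vartheta,y\rangle_a-2\bar\vartheta\rho+O(\|\vartheta\|_{\rm bv}^2),\qquad F=g(r')+O(\|\vartheta\|_{\rm bv}^2).$$
On bounded sets, Lemma 1 gives $g(r')\ge\delta-\lambda(r'-1)+c(r'-1)^2$. Hence
$$F+\lambda\rho-\delta\ge c\rho^2+2\lambda\gamma N^2-C\gamma N|\rho|-C\gamma^2N^2-Cs\ge\lambda\gamma N^2-Cs .$$
As $|\langle o,y\rangle_a|\lesssim s\le L^8sN^2$, this also proves (10).

*Step 5: expanding the test statistic.* Put
$$\Xi=\sum_ia_i^2z_i^2=s^2+\langle a,y\rangle_a\le2sN,\qquad\zeta=\|\xi\|_2^2-1.$$
Lemma 3 and a union bound over the $d$ partial sums give
$$|\xi^2-a|_*=\tilde O(s),\quad|\xi z|_*=\tilde O(1),\quad\omega(\xi z)=\tilde O(s\sqrt N),\quad\omega(\xi^2)=\tilde O(s^2). \tag{11}$$
These bounds hold with probability $1-O(s^{10})$, and also in every $L^k$. The same is true of the bounds on polynomials in $\xi$ below.

We measure derivatives in $y$ using $\omega$ on increments and $\|\cdot\|_{\rm bv}$ on vector values. The successive differences of $\psi$ are $S_k^{q-1}N^{2-q}$. By the Hölder bound above (8), the $j$-th derivatives of $N$, $\psi$ and $\chi$ are $\tilde O(N^{1-j})$ for $j\le2$. Therefore those of $\chi Hy$, $\chi\psi$ and $\chi\rho$ are $\tilde O(N^{2-j})$.

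Expanding the square root as a power series in $\vartheta$, we conclude that $w$ and $t$ have second derivatives $\tilde O(1)$ on the region $|\rho|\le1$. Their first derivatives are
$$w'[\Delta]=-H\Delta+E\Delta,\qquad\|E\Delta\|_{\rm bv}+|t'[\Delta]|\le\tilde O(N)\,\omega(\Delta), \tag{12}$$
for a matrix $E$ depending on $y$.

Moving $z$ to $z+\nu u$ changes $y$ by $\Delta=2\nu uz+\nu^2u^2$, and $\omega(\Delta)=\tilde O(s\sqrt N)$. Thus
$$\mathcal T(z+\nu u,u)=\langle w+w'[\Delta],\,uz+\nu u^2\rangle-t-t'[\Delta]+\tilde O(s^2N).$$

Put $b_0=\tau-\nu$ and $X=\langle w,\xi z\rangle/\sqrt V$, which is standard normal. Multiplying by $\|\xi\|_2=\sqrt{1+\zeta}$ and expanding gives
$$\|\xi\|_2\,\mathcal T(z+\nu u,u)=\sqrt VX+\nu\bar w-t+Y_1+Y_2+Y_3+\tilde O(s^2N), \tag{13}$$
where
$$\begin{aligned}
Y_1&=\big(\nu-\tfrac12\nu\bar w-\tfrac12t\big)\zeta+\nu\langle w-\mathbf 1,\xi^2-a\rangle+\tfrac18b_0\zeta^2,\\
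Y_2&=-2\nu\langle H(\xi z),\xi z\rangle-3\nu^2\langle H(\xi z),\xi^2\rangle-\nu^3\langle H\xi^2,\xi^2\rangle,\\
Y_3&=2\nu\big(\langle E(\xi z),\xi z+\nu a\rangle-t'[\xi z]\big).
\end{aligned}$$

To justify replacing $u$ by $\xi$ in $Y_2$, note that each of its terms is $\tilde O(sN)$. The first is a semidefinite quadratic form with mean $O(\Xi)$. The third is $\tilde O(s^2)$ by Lemma 2(b), and the second follows by Cauchy–Schwarz. The simplifications in $Y_3$, and the bound $Y_3=\tilde O(sN)$, follow from (11) and (12). In particular,
$$Y:=Y_1+Y_2+Y_3=-\tfrac12b_0\zeta+\tilde O(sN).$$

*Step 6: conditional moments.* Put $b=(t-\nu\bar w)/\sqrt V$. Then $b=O(1)$ and $b=b_0+\tilde O(N)$.

Write $\xi=Xv+\xi_\perp$, where $v=awz/\sqrt V$ and $\xi_\perp$ is independent of $X$. Then $\|v\|_2^2=\Xi+\tilde O(sN^2)$, and
$$\begin{aligned}
\mathbb E[\xi_i\xi_j|X=b]&=a_i\mathbf 1_{i=j}+(b^2-1)v_iv_j,\\
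\mathbb E[\xi_i\xi_j^2|X=b]&=bv_ia_j+2ba_iv_i\mathbf 1_{i=j}+\mathrm{He}(b)v_iv_j^2 .
\end{aligned}\tag{14}$$

Decompose $\zeta=(X^2-1)\|v\|_2^2+2X\langle v,\xi_\perp\rangle+\zeta_\perp$. The three terms are orthogonal given $X$. We have $\mathbb E\zeta^2=2s^2$ and $\mathbb E\langle v,\xi_\perp\rangle^2\le s\|v\|_2^2$. Hence, coefficientwise as polynomials in $x$,
$$\mathbb E[\zeta^2|X=x]=2s^2+\tilde O(s^2N),\qquad\mathbb E[Y^2|X=x]=\tfrac12b_0^2s^2+\tilde O(s^2N).$$
The second formula uses that conditional expectation contracts $L^2$, and that all norms on univariate polynomials of bounded degree are equivalent.

In the rest of this step, $\approx$ means equality up to $\tilde O(sN^2)$. By (14),
$$\mathbb E[Y_1|X=b]\approx-\tfrac12b_0(b_0^2-1)\Xi+\tfrac14b_0s^2 .$$
By (12), $|E_{ii}|\le\tilde O(N)a_i$. Also $\omega(vz)\lesssim\Xi$ and $|vz|_*\lesssim1$. So (14) gives $\mathbb E[Y_3|X=b]\approx0$.

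For $Y_2$, note that $v_iz_i=a_i(1+y_i)(1+\tilde O(N))$. Lemma 2(b,c) gives
$$\sum_{i,j}|H_{ij}|a_iz_i^2a_jz_j^2\lesssim\Xi,\qquad\|Ha\|_{\rm bv}=\tilde O(s^2),\qquad|\langle H(ay),ay\rangle|\lesssim sN^2.$$
Therefore $\langle H(vz),vz\rangle\approx\langle Ha,vz\rangle\approx a^\top Ha$.

The last two terms in the second line of (14) contribute $O(s\Xi)$ to the conditional mean of $\langle H(\xi z),\xi^2\rangle$. By (11) and Lemma 2(c), $\langle H\xi^2,\xi^2\rangle=a^\top Ha+\tilde O(s^3)$ in $L^2$. Since $2\nu(b_0^2-1)+3\nu^2b_0+\nu^3=2\nu\beta-\tau\nu^2$, we obtain
$$\mathbb E[Y_2|X=b]\approx-2\nu\big(\operatorname{tr}(QH)+\langle\operatorname{diag}H,y\rangle_a\big)+\tau\nu^2a^\top Ha .$$

Apply Lemma 5 to $Y/\sqrt V$. The remainder in (13) is handled by moving the threshold by $\pm\tilde O(s^2N)$. The result is
$$\begin{aligned}
\Pr(\mathcal T(z+\nu u,u)>0)\approx\Phi(-b)+\phi(b_0)\Big[&-\tfrac14\mathrm{He}(b_0)s^2-\big(\tfrac12\mathrm{He}(b_0)+b_0\big)\langle a,y\rangle_a\\
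&-2\nu\big(\operatorname{tr}(QH)+\langle\operatorname{diag}H,y\rangle_a\big)+\tau\nu^2a^\top Ha\Big].
\end{aligned}$$

Now combine $\nu=\pm\mu/2$ using (1). The terms $\Phi(-b)$ give $F$, and the terms $\tau\nu^2a^\top Ha$ cancel. By (3) and the definition of $o$,
$$\Psi(z)=F-2\lambda D+2\lambda\langle o,y\rangle_a+\tilde O(sN^2).$$
Together with (10), this gives
$$\Psi(z)+\lambda\rho\ge\delta-2\lambda D+cN^3-\tilde O(sN^2).$$
Minimizing the right side over $N$ proves (9). □

**Corollary 1.** *Let $\operatorname{Gain}=1-\inf_{\mathbf M}\operatorname{Error}(\mathbf M)/\operatorname{Error}_G$, where the infimum is over all private mechanisms. For all $m,n,W_1,W_2$,*
$$|\operatorname{Gain}-2D|\le Cs^3\ln^C(e/s).$$
*If $\kappa\ne0$, and in particular if $\mu\le\epsilon$, then*
$$c\Lambda\le\operatorname{Gain}\le C\Lambda\ln^C(e/\Lambda),$$
*and TMGM achieves a saving of at least $c\Lambda$.*

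*Proof.* For $s\le\sigma_0$, the first claim follows from Theorem 2 and from Theorem 1 with $\eta=1$. For larger $s$ it is trivial. By Lemma 2(e), Theorem 1 gives a saving of at least $(c\eta-2C_1\eta^2)\Lambda$. Take $\eta\le\sigma_0$ to be a small constant. The upper bound follows from the first claim and Lemma 2(e). □

## 6 Comparison with Other Mechanisms

In this section we assume $\kappa\ne0$.

### 6.1 Comparison with Matrix Gaussian Mechanisms

For covariances $U_kU_k^\top$, the condition of [1, Theorem 1] forces
$$\|U_1^{-1}\|_F\|U_2^{-1}\|_F\le\frac{\epsilon}{s_2(f)\sqrt{mn}}.$$
The resulting error $\|W_1U_1\|_F^2\|W_2U_2\|_F^2$ is therefore at least $(mn/\tau^2)\operatorname{Error}_G$.

| Mechanism | Error divided by $\operatorname{Error}_G$ |
|---|---|
| MGM as calibrated in [1] | at least $mn/\tau^2$ |
| Best Gaussian noise [2], [3] | $1$ |
| TMGM, small constant $\eta$, any task | at most $1-c\Lambda$ |
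| TMGM, $\eta=1$, $s\le\sigma_0$ | at most $1-2D+Cs^3$ |
| Any private mechanism | at least $1-2D-Cs^3\ln^C(e/s)$ |

### 6.2 Comparison with Spherical Mechanisms

The relative error of spherically symmetric noise, such as that of [4], [6], does not depend on $a$. By Theorem 2 with uniform weights, such noise saves at most $O(1/d)$. Two examples show that adapting to the task can save much more.

First, let $a_k\propto k^{-p}$ with $0\le p<1$.

- For $p<2/3$, we have $\Lambda\asymp1/d$, and $s^3/\Lambda$ is polynomially small. Hence $\operatorname{Gain}=(2+o(1))D$.
- For $p>2/3$, the saving is $d^{-3(1-p)}$ up to logarithms. This is polynomially larger than the saving of any spherical noise.

The effective dimension $s^{-2}$ changes its behavior at $p=1/2$, so it does not predict this transition.

Second, let one direction have weight $x$, and spread the remaining weight evenly, with $d\ge x^{-3}$. Then $s^2\asymp x^2$, whereas the saving is $x^3$ up to powers of $\ln(e/x)$, however large $d$ is.

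## 7 Conclusion

TMGM improves on every Gaussian mechanism for matrix-valued queries under every task weighting, provided (2) holds and $\kappa\ne0$. The optimal saving over all mechanisms is $2d_{\rm BW}^2(P,Q)$, up to a remainder of order $s^3\ln^C(e/s)$.

Two limitations remain. When a few directions dominate, so that $\Lambda$ is comparable to $s^3$, we determine the saving only up to logarithmic factors. We have also not computed the constants $\sigma_0$ and $C_1$, which a numerical calibration would require.
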